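# Stable Ratifiability: The Limit Policies of Softmax Agents in Newcomblike Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Newcomblike decision process, rewards and transitions depend on the agent's policy. Bell, Linsefors, Oesterheld and Skalse (2021) proved that a value-based agent in such a process can converge only to a ratifiable policy. We sharpen this necessary condition to one that is generically necessary and sufficient, for slowly cooled softmax Q-learning and Expected SARSA in smooth, irreducible, noisy processes with any number of states. The possible limits are the *stably ratifiable* policies, which are those for which two explicit matrices are stable. One matrix governs the action probabilities and the other governs the state values. Neither condition can be omitted. We also find the leading term of the error when the policy converges, and we prove the conjecture of Bell et al. that slowly cooled softmax agents do not converge in Loss-Averse Rock-Paper-Scissors.

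## 1 Introduction

Consider a ticket inspector who chooses each day which train line to patrol. Fare dodgers cannot see today's choice, but they know her habits, so the value of a patrol depends on her policy. If she learns by favouring the lines with the best record, her habits can settle only where every line she patrols is among the best. But she need not settle there. An error in her estimates changes her habits, her habits move the fare dodgers, and their movement changes her estimates. This loop may damp the error or amplify it.

Bell et al. (2021) model such situations as *Newcomblike decision processes* (NDPs). Their main result (their Theorem 2) says that the limit policy of an agent that becomes greedy and accurate must be *strongly ratifiable*: it takes only actions that are optimal given that policy. They show that this is not sufficient, by constructing one three-action problem whose ratifiable policy is never reached. They conjecture that the same happens in a loss-averse form of Rock-Paper-Scissors. In this paper we determine which ratifiable policies are reached.

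**Contributions** In Sect. 2 we define stable ratifiability. We show that, generically, a softmax agent almost surely converges to no other kind of policy, and converges to each stably ratifiable policy with positive probability. The policy may mix in some states and exclude actions in others. In Sect. 3 we prove the conjecture of Bell et al., and show that changing only the learning rates, or only the discount factor, can make convergence impossible. The main proofs are in the appendices.

### 1.1 Newcomblike Decision Processes

An NDP has finite sets $S$ of states and $A$ of actions, and a discount factor $\gamma\in[0,1)$. For each pair $x=(s,a)$ and policy $\pi$ it specifies an *outcome law*, the joint distribution of a reward in $[-R,R]$ and a next state. We write $r(x,\pi)$ for the mean reward and $T(s'\mid x,\pi)$ for the transition probabilities. A *bandit* NDP has one state and $\gamma=0$.

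We assume throughout that $r$ and $T$ are twice continuously differentiable in $\pi$, and that
$$P_\pi(s,s')=\sum_a\pi(a\mid s)\,T(s'\mid s,a,\pi)$$
is irreducible for every $\pi$. Let $\mu_\pi$ be its stationary distribution, and put $m_\pi(s,a)=\mu_\pi(s)\pi(a\mid s)$.

Let $q_\pi$ be the action-value function of $\pi$ in the Markov decision process (MDP) obtained by freezing the outcome laws at $\pi$. The policy is *strongly ratifiable* if $\pi(\cdot\mid s)$ is supported on the maximisers of $q_\pi(s,\cdot)$ for every $s$.

### 1.2 Reinforcement Learning Agents

Fix $B>R/(1-\gamma)$. An *initial condition* consists of a time $t_0\ge1$, a state, values $Q_{t_0}(x)\in[-B,B]$, and integer counts $1\le N_{t_0}(x)\le t_0$. At time $t$ the agent uses the policy
$$\pi_t(a\mid s)\propto\exp(Q_t(s,a)/\beta_t).$$
It plays $x_t=(s_t,a_t)$, observes $(r_t,s_{t+1})$ drawn from the outcome law at $(x_t,\pi_t)$, and sets
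$$Q_{t+1}(x_t)=Q_t(x_t)+t^{\theta-\omega}N_t(x_t)^{-\theta}\big(r_t+\gamma U_t(s_{t+1})-Q_t(x_t)\big).$$
It then increases the count of $x_t$ by one. For Q-learning, $U_t(s)=\max_aQ_t(s,a)$. For Expected SARSA, $U_t(s)=\sum_a\pi_t(a\mid s)Q_t(s,a)$.

We allow $1/2<\omega<1$ with $0\le\theta\le\omega$, and also $\theta=\omega=1$. Thus $\theta=0$ gives a learning rate common to all pairs, $\theta=\omega$ gives count-based rates, and $\theta=\omega=1$ gives sample averages.

Put $\nu=1/12$ if $\omega=1$, and $\nu=\min\{(2\omega-1)/12,\,1-\omega\}$ otherwise. We assume *slow cooling*: $\beta_t\to0$ and, for large $t$,
$$0\le\frac1{\beta_{t+1}}-\frac1{\beta_t}\le\frac\kappa t,\qquad \kappa=\frac{\nu}{2B}.\tag{1}$$
Examples are $\beta_t=C/\log(t+1)$ with $C\ge1/\kappa$, and $\beta_t=1/\log\log(t+2)$.

### 1.3 Some Initial Observations

Any sharpening of the ratifiability theorem has to specify how actions are chosen. An agent that ignores its $Q$-values, and plays a given strongly ratifiable policy with slowly vanishing exploration, meets the hypotheses of that theorem. Of the two choice rules studied by Bell et al., $\epsilon$-Greedy with $\epsilon_t\to0$ can only have deterministic limits. We therefore study softmax.

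Logarithmic cooling is the usual way to secure infinite exploration (Singh et al., 2000). If $\beta_t\log t\to0$, an action whose $Q$-value stays a fixed amount below the best is tried only finitely often.

## 2 Stable Ratifiability

### 2.1 The Two Matrices

At low temperature, a small change in the differences between $Q$-values causes a large change in the policy. The policy therefore moves faster than the common level of the $Q$-values in each state. Both motions have to be stable.

Let $\pi$ be strongly ratifiable. Put $q=q_\pi$ and $V(s)=\max_aq(s,a)$, and let $K=\{(s,a):\pi(a\mid s)>0\}$. Let $W\subseteq\mathbb R^K$ consist of the vectors that sum to zero in each state. We identify $\mathbb R^S$ with the vectors in $\mathbb R^K$ that are constant in each state, so that $\mathbb R^K=W\oplus\mathbb R^S$. Let $\Pi$ and $\Lambda$ be the orthogonal projections onto $W$ and $\mathbb R^S$. Elements of $W$ are extended by zero when added to a policy.

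For $w\in W$, $v\in\mathbb R^S$ and $x=(s,a)\in K$, define
$$\begin{aligned}
(Jw)(x)&=\frac{d}{d\epsilon}\Big|_{\epsilon=0}\Big[r(x,\pi+\epsilon w)+\gamma\sum_{s'}T(s'\mid x,\pi+\epsilon w)V(s')\Big],\\
(Fv)(x)&=\gamma\sum_{s'}T(s'\mid x,\pi)v(s')-v(s),\\
(Hw)(x)&=\pi(a\mid s)\Big(w(x)-\sum_b\pi(b\mid s)w(s,b)\Big).
\end{aligned}$$
Here $J$ measures the Newcomblike feedback, $F$ measures the effect of an error in the state values, and $H$ is the derivative of softmax. Let $D$ be the diagonal matrix with entries $m_\pi(x)^{1-\theta}$, $x\in K$. These are the relative speeds at which the pairs are updated. Set
$$M=\Pi DJH,\qquad \Theta=\Lambda-\Lambda DJHM^{-1}\Pi,\qquad G=\Theta DF,$$
where the last two are defined when $M$ is invertible.

The *policy matrix* $M$ acts on $W$. It describes the motion of the policy when the state values are fixed. The *value matrix* $G$ acts on $\mathbb R^S$. It describes the motion of the state values once the policy has adjusted to them. Note that
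$$\Theta DJH=0,\qquad \Theta v=v\quad(v\in\mathbb R^S).\tag{2}$$

A matrix is *hyperbolic* if no eigenvalue has zero real part, and *stable* if every eigenvalue has negative real part. The empty matrix is both.

**Definition 1.** *A strongly ratifiable policy is regular if $q(s,a)<V(s)$ for all $(s,a)\notin K$, and $M$ and $G$ are hyperbolic. It is stably ratifiable if, in addition, $M$ and $G$ are stable.*

Let $\ell\in\mathbb R^K$ be $\log\pi$, shifted in each state so that its maximum is zero (for Q-learning) or its $\pi$-mean is zero (for Expected SARSA). For regular $\pi$, the equation
$$JHy^\circ+Fv^\circ=\ell\tag{3}$$
has a unique solution in $W\times\mathbb R^S$. Indeed, if $JHy+Fv=0$, then applying $\Theta D$ gives $v=0$, and applying $\Pi D$ gives $y=0$.

### 2.2 The Limit Policies

Call $\pi$ *noisy* if, for each $x\in K$, the variance of the reward plus $\gamma V(\text{next state})$ is bounded away from zero under the outcome laws at policies near $\pi$. Say that the NDP has *common null sets* if, for each $x$, the outcome laws at all fully mixed policies are mutually absolutely continuous. This holds, for example, in a matrix game against an opponent who samples from the agent's policy.

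**Theorem 2.** *Consider an NDP and an agent as in Sects. 1.1 and 1.2.*

*(a) Almost surely, if $\pi_t$ converges, then its limit $\pi$ is strongly ratifiable and $Q_t\to q_\pi$.*

*(b) If $\pi$ is regular and noisy but not stably ratifiable, then $\mathbb P(\pi_t\to\pi)=0$ for every initial condition.*

*(c) If $\pi$ is stably ratifiable, then there are initial conditions for which $\mathbb P(\pi_t\to\pi)$ is arbitrarily close to 1. If also $\pi$ is noisy and the NDP has common null sets, then $\mathbb P(\pi_t\to\pi)>0$ for every initial condition.*

*(d) If $\pi$ is regular, then almost surely on the event $\pi_t\to\pi$,*
$$\pi_t=\pi+\beta_tHy^\circ+O(\beta_t^2).$$

Part (a) is the conclusion of Bell et al., with accuracy of the $Q$-values verified for our agents. Parts (b)–(d) are the improvement. The next result shows that the policies they leave out are exceptional.

**Theorem 3.** *Fix $r$, $T$, $\gamma$ and $\theta$. For Lebesgue-almost every choice of affine functions $f_x$ of the policy, one for each pair $x$, every strongly ratifiable policy is regular when the mean rewards are $r(x,\pi)+f_x(\pi)$.*

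*Suppose that an NDP has common null sets and that all its strongly ratifiable policies are regular and noisy. Then, from every initial condition, each stably ratifiable policy is the limit with positive probability, and almost surely there is no other limit.*

Bell et al. observed slow convergence in their experiments and suggested seeking a theoretical account. Part (d) gives one for slow cooling. In a bandit NDP, (3) has $y^\circ=0$ only if $\pi$ is uniform on its support. Every other regular limit is approached with error of exact order $\beta_t$, which is at least a constant times $1/\log t$.

## 3 Convergence and Non-Convergence of Policies

### 3.1 Loss-Averse Rock-Paper-Scissors

The agent plays Rock-Paper-Scissors against an opponent who samples from the agent's policy. A win pays $1$, a draw $0$, and a loss $-b$, where $b>0$. The conjecture in Sect. 3.2 of Bell et al. concerns $b=10$.

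**Corollary 4.** *For every agent of Sect. 1.2, if $b>1$ then $\pi_t$ almost surely does not converge. If $b<1$ then it converges to the uniform policy with positive probability.*

*Proof.* A deterministic policy is not ratifiable, because another action beats it. If the support has two actions, one has positive value and the other negative value. The payoff matrix preserves the constants and the zero-sum vectors, and on the latter its eigenvalues are
$$\frac{b-1}2\pm\frac{\sqrt3\,(b+1)}2\,i\ne0.$$
So the uniform policy is the only strongly ratifiable one, and it is noisy. There, $M$ is $3^{\theta-2}$ times the payoff matrix on $W$, and $G=-3^{\theta-1}$. Apply Theorem 2. ∎

Some bound on the cooling rate is necessary here. Take $b=10$, sample averages, and $\beta_t=1/\log t$, which violates (1). With positive probability, paper and scissors lose on their first trials and rock draws. While both players then keep to rock, each deviates with probability at most $2t^{-10}$. So with positive probability neither ever deviates, and the policy converges to rock.

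### 3.2 The Role of the Learning Rates

Consider a mixed ratifiable policy in a two-action bandit NDP. Put $p=\pi(a_1)$ and $j_i=dr(a_i,\pi)/dp$, so that $D_1=p^{1-\theta}$ and $D_2=(1-p)^{1-\theta}$. Then
$$M=p(1-p)(D_1j_1-D_2j_2),\qquad G=-\frac{D_1D_2(j_1-j_2)}{D_1j_1-D_2j_2}.$$
The policy is stably ratifiable exactly when $j_1<j_2$ and $D_1j_1<D_2j_2$.

In the Coordination Game of Bell et al., $(j_1,j_2)=(2,-1)$, so the mixed ratifiable policy is almost surely not the limit. In their Asymmetric Death in Damascus, $(j_1,j_2)=(-10,5)$, so the ratifiable policy is the limit with positive probability.

Now let the rewards be $\pm2$, with means $p-3/4$ for $a_1$ and $2(p-3/4)$ for $a_2$. The only strongly ratifiable policy is $p=3/4$. It is stably ratifiable exactly when $3^{1-\theta}<2$. An agent using sample averages can therefore converge, while an agent using a common learning rate almost surely cannot.

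### 3.3 The Role of the Discount Factor

The value matrix alone can prevent convergence. Take states $0,1,2$ and actions $a,b$. In state 0, action $b$ leads to state 1, and action $a$ leads to state 1 or 2 with equal probability. State 1 always leads to 2, and state 2 always leads to 0. Put $z=\pi(a\mid0)-1/2$. The rewards are $\pm11$, independent of the next state, with the following means.

| | state 0 | state 1 | state 2 |
|---|---|---|---|
| $a$ | $-z$ | $8z$ | $18z$ |
| $b$ | $0$ | $8z-1$ | $18z-1$ |

**Corollary 5.** *In this NDP, the policy of an agent using sample averages converges with positive probability if $\gamma<1/2$. It almost surely does not converge if $\gamma>1/2$.*

*Proof.* A strongly ratifiable policy plays $a$ in states 1 and 2. Freeze $z$, and evaluate the policy that does this and plays $b$ in state 0. The advantage of $a$ in state 0 is
$$-z\,\frac{1-4\gamma+5\gamma^2}{1+\gamma+\gamma^2},$$
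which has the sign of $-z$. So only $b$ is optimal there when $z>0$, and only $a$ when $z<0$. The unique strongly ratifiable policy thus has $z=0$. It is noisy, and the NDP has common null sets. At this policy $M=-1/4$ and
$$G=\gamma\begin{pmatrix}0&1&0\\0&-4&5\\1&-9&9\end{pmatrix}-I.$$
The eigenvalues of $G$ are $\gamma-1$ and $\gamma(2\pm i)-1$. Apply Theorem 2. ∎

## 4 Related Work

### 4.1 Learning in Games and Stochastic Approximation

Avoidance of linearly unstable equilibria goes back to Pemantle (1990); see also Benaïm (1999) and Raimond and Tarrès (2023). Hopkins and Posch (2005) prove such results for reinforcement learning in games, and Leslie and Collins (2005) analyse individual Q-learning at a fixed temperature.

The closest result we know is due to Satpathy (2026), who studies Q-learning in MDPs with pooled state–action pairs. He shows that stable equilibria are reached with positive probability, that linearly unstable ones are avoided, and that patience can cause instability. The temperature is fixed throughout learning in that work.

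Cooling creates three difficulties. The equilibrium moves at logarithmic speed, so its displacement is much larger than the noise. An instability of $G$ has rate zero on the time scale of the policy. Finally, the frequencies of excluded actions vanish, which makes count-based learning rates singular.

Several of our tools are standard. We remove Markov noise with the Poisson equation (Benveniste et al., 1990). The map $\Theta$ is the decoupling used for two-time-scale linear recursions (Konda and Tsitsiklis, 2004). The proof of part (c) follows the attainability approach described by Benaïm (1999). For part (b) we compare two independent runs of the agent. The idea of showing that two trajectories cannot both stay near a saddle appears, with a different coupling, in Jin et al. (2017).

### 4.2 Learning in Policy-Dependent Environments

Strong ratifiability corresponds to performative stability in performative reinforcement learning. Mandal et al. (2023) give algorithms that converge to stable policies under sensitivity assumptions. Mandal (2026), building on Farina and Perdomo (2026), obtains guarantees for mixtures of policies under weaker assumptions. These works design algorithms to reach stability, whereas we characterise the limits of a standard agent.

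## 5 Discussion and Further Work

Ratifiability is a property of the environment alone. Whether a ratifiable policy can be learned also depends on the agent, and for our agents it does so only through the exponent $\theta$. The answer is the same for Q-learning and Expected SARSA, and for all schedules satisfying (1).

Our theorem does not decide non-regular cases, such as ordinary Rock-Paper-Scissors. It does not cover faster cooling, reducible environments or function approximation. It also leaves open how a run behaves when it does not converge.

## References

- Bell, J., Linsefors, L., Oesterheld, C. and Skalse, J. (2021). Reinforcement learning in Newcomblike environments. *NeurIPS*.
- Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*.
- Benveniste, A., Métivier, M. and Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.
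- Dubins, L. and Savage, L. (1965). A Tchebycheff-like inequality for stochastic processes. *PNAS* 53.
- Farina, G. and Perdomo, J. C. (2026). The stability of online algorithms in performative prediction. arXiv:2602.24207.
- Hopkins, E. and Posch, M. (2005). Attainability of boundary points under reinforcement learning. *Games and Economic Behavior* 53.
- Jin, C., Ge, R., Netrapalli, P., Kakade, S. and Jordan, M. (2017). How to escape saddle points efficiently. *ICML*.
- Konda, V. and Tsitsiklis, J. (2004). Convergence rate of linear two-time-scale stochastic approximation. *Annals of Applied Probability* 14.
- Leslie, D. and Collins, E. (2005). Individual Q-learning in normal form games. *SIAM Journal on Control and Optimization* 44.
- Mandal, D. (2026). Local and global stability in performative reinforcement learning. arXiv:2609.06467.
- Mandal, D., Triantafyllou, S. and Radanovic, G. (2023). Performative reinforcement learning. *ICML*.
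- Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability* 18.
- Raimond, O. and Tarrès, P. (2023). Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978.
- Satpathy, A. (2026). Coarse learning in Markov decision problems. arXiv:2612.17088.
- Singh, S., Jaakkola, T., Littman, M. and Szepesvári, C. (2000). Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning* 38.

# A Averaging

Write $\alpha_t=t^{-\omega}$, $\eta_t=\alpha_t/\beta_t$, $n_t=N_t/t\le1$ and $m_t=m_{\pi_t}$. Let $\mathcal F_t$ be the history up to the arrival at $s_t$, and let $\mathbb E_t$ denote expectation given $\mathcal F_t$. The letters $c,C$ denote positive constants that may change from line to line. Define
$$d_t(x)=r(x,\pi_t)+\gamma\sum_{s'}T(s'\mid x,\pi_t)U_t(s')-Q_t(x),\qquad h_t(x)=m_t(x)n_t(x)^{-\theta}d_t(x).$$

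The learning rate is $\alpha_tn_t^{-\theta}\le N_t^{-\omega}\le1$, so $|Q_t(x)|\le B$. By (1),
$$\frac1{\beta_t}\le C+\kappa\log t,\qquad \frac{\beta_t}{\beta_{t+1}}=1+O(\beta_t/t),\qquad m_t(x)\ge ce^{-2B/\beta_t}\ge ct^{-\nu}.\tag{4}$$
In particular, every negative power of $t$ is eventually smaller than every power of $\beta_t$.

**Lemma 6.** *Almost surely there is a sequence $\hat Q_t$ such that, for all large $t$ and in every coordinate,*
$$\Big|N_t-N_{t_0}-\sum_{j=t_0}^{t-1}m_j\Big|\le t^{2/3},\qquad \hat Q_{t+1}=\hat Q_t+\alpha_th_t,\qquad|\hat Q_t-Q_t|\le t^{-\nu}.\tag{5}$$
*The probability that (5) holds for all $t\ge t_0$ tends to 1 as $t_0\to\infty$, uniformly over initial conditions with $\min_xn_{t_0}(x)\ge t_0^{-\nu}$.*

*Proof.* Given an $\mathcal F_t$-measurable function $f_t$ on $S$, let $\phi_t$ solve $(I-P_{\pi_t})\phi_t=f_t-\mu_{\pi_t}f_t$ with $\mu_{\pi_t}\phi_t=0$. By irreducibility and compactness, the solution operator is bounded and Lipschitz in the policy. We have
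$$\begin{aligned}f_t(s_t)-\mu_{\pi_t}f_t={}&\big[\phi_t(s_{t+1})-P_{\pi_t}\phi_t(s_t)\big]+\big[\phi_t(s_t)-\phi_{t+1}(s_{t+1})\big]\\&+(\phi_{t+1}-\phi_t)(s_{t+1}).\end{aligned}\tag{6}$$
The first bracket is a martingale difference and the second telescopes.

Fix $x=(s,a)$ and take $f_t=\pi_t(a\mid s)\mathbf 1_s$. Since the learning rate is at most $N_t^{-\omega}$,
$$\sum_{j<t}|\pi_{j+1}-\pi_j|\le C\log t\sum_{k\le t}k^{-\omega}=O(t^{1/2}).$$
By (6) and Azuma's inequality, the first estimate in (5) fails at a large time $t$ with probability at most $Ce^{-ct^{1/3}}$, which is summable. Together with (4), that estimate gives
$$\min_xn_t(x)\ge t^{-2\nu}\tag{7}$$
for all large $t$. It gives (7) for all $t\ge t_0$ if $t_0$ is large and $\min_xn_{t_0}(x)\ge t_0^{-\nu}$.

Next apply (6) to
$$f_t=\alpha_t\pi_t(a\mid s)n_t(x)^{-\theta}d_t(x)\mathbf 1_s\qquad\text{and}\qquad f_t=\frac{\pi_t(a\mid s)}{t+1}\mathbf 1_s.$$
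Let $\tilde Q_t(x)$ and $\tilde n_t(x)$ be $Q_t(x)$ and $n_t(x)$ plus the respective terms $\phi_t(s_t)$. When (7) holds, one step changes $Q_t$, $\pi_t$ and $d_t$ by $O(\alpha_tt^{2\nu}\log t)$, and changes $n_t^{-\theta}$ by $O(t^{4\nu-1})$. Hence $\phi_t=O(\alpha_tt^{2\nu})$ and $\phi_{t+1}-\phi_t=O(\alpha_t^2t^{5\nu})$. Therefore
$$\begin{aligned}
\tilde Q_{t+1}-\tilde Q_t&=\alpha_th_t+\alpha_t\xi^Q_{t+1}+O(\alpha_t^2t^{5\nu}),\\
\tilde n_{t+1}-\tilde n_t&=\frac{m_t-n_t}{t+1}+\alpha_t\xi^n_{t+1}+O(\alpha_t^2t^{5\nu}).
\end{aligned}\tag{8}$$
Here $\xi^Q,\xi^n$ are martingale differences of size $O(t^{2\nu})$. We include in them the centred part of the last term of (6), so the error terms in (8) are $\mathcal F_t$-measurable.

Since $6\nu<2\omega-1$, the martingale $\sum_tt^\nu\alpha_t\xi^Q_{t+1}$, restricted to the times satisfying (7), is bounded in $L^2$. Its tail variances tend to zero uniformly in the initial condition. Doob's inequality and summation by parts now bound the tails of $\sum\alpha_t\xi^Q_{t+1}$ by $t^{-\nu}/2$, in both senses claimed in the lemma. The corrections $\phi_t$ and the tails of the error terms are $o(t^{-\nu})$. So we may take
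$$\hat Q_t=Q_t+\sum_{j\ge t}(Q_{j+1}-Q_j-\alpha_jh_j).\qquad∎$$

Put $b_t(x)=\alpha_tm_t(x)n_t(x)^{-\theta}\in(0,1]$, so that $\hat Q_{t+1}=\hat Q_t+b_td_t$. Let $t^-=\lceil te^{-4B/\beta_t}\rceil$. On any path satisfying (5), we have $t^-\to\infty$ and, for large $t$,
$$\beta_{t^-}\le2\beta_t,\qquad\sum_{j=t^-}^{t-1}b_j(x)\ge c/\beta_t.\tag{9}$$
Indeed, $t^-\ge ct^{1-2\nu}$ by (4), and $1/\beta_t-1/\beta_{t^-}\le\kappa+2\nu/\beta_t$ by (1). If $\omega<1$, the bound on the sum follows from $b_j\ge cj^{-\omega-\nu}\ge c/j$. If $\omega=\theta=1$, put $Z_j=\sum_{i<j}m_i(x)$. Then eventually
$$b_j\ge \frac{m_j}{2Z_j}\ge\frac12\log\frac{Z_{j+1}}{Z_j},$$
and the bound follows from $Z_t\ge cte^{-2B/\beta_t}$ and $Z_{t^-}\le t^-$.

# B Proof of Theorem 2(a)

Fix a path satisfying (5) on which $\pi_t\to\pi$. Let $\mathcal T$ be the Bellman optimality operator of the MDP frozen at $\pi$, with fixed point $Q^*$. For both update rules, $U_t(s)=\max_aQ_t(s,a)+O(\beta_t)$. Hence
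$$\hat Q_{t+1}=(1-b_t)\hat Q_t+b_t\big(\mathcal T\hat Q_t+o(1)\big).$$
By (9), $\sum_tb_t(x)=\infty$ for every $x$. It follows that
$$\limsup\|\hat Q_t-Q^*\|_\infty\le\gamma\limsup\|\hat Q_t-Q^*\|_\infty,$$
so $Q_t\to Q^*$. Since $\beta_t\to0$, the policy $\pi$ is greedy for $Q^*$. Thus $q_\pi=Q^*$ and $\pi$ is strongly ratifiable. ∎

# C Proof of Theorem 2(d)

A hyperbolic matrix $X$ splits its space into stable and unstable invariant subspaces. There are inner products on these, and $\lambda>0$, such that $\langle z,Xz\rangle\le-\lambda|z|^2$ on the first and $\langle z,Xz\rangle\ge\lambda|z|^2$ on the second. We call the resulting norms *adapted*.

**Lemma 7.** *Let $X$ be hyperbolic. Suppose $z_{t+1}=z_t+\sigma_t(Xz_t+e_t)$ for $t\ge t_1$, where the $\sigma_t>0$ are sufficiently small and have infinite sum. If $z$ is bounded, then*
$$\sup_t|z_t|\le C\big(|z_{t_1}|+\sup_t|e_t|\big),$$
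*where $C$ depends only on $X$. If $X$ is stable, boundedness is not needed, and $\max_{t\le t_2}|z_t|$ obeys the same bound with $\max_{t<t_2}|e_t|$.*

*Proof.* In adapted norms, the stable and unstable components satisfy
$$|z^-_{t+1}|\le(1-\lambda\sigma_t/2)|z_t^-|+\sigma_t|e_t^-|,\qquad|z^+_{t+1}|\ge(1+\lambda\sigma_t/2)|z_t^+|-\sigma_t|e_t^+|.$$
The first inequality bounds $z^-$ by induction. By the second, if $|z_t^+|$ ever exceeds $(2/\lambda)\sup|e^+|$, then the excess grows without bound. ∎

From now on $\pi$ is a fixed regular policy. Define $y_t\in W$ and $v_t\in\mathbb R^S$ by
$$Q_t=q+v_t+\beta_t(\ell+y_t)\quad\text{on }K.$$
Since $\Pi q=0$ on $K$, we have $y_t=\Pi(\log\pi_t-\log\pi)$. Say that the agent is *$\delta$-close* at time $t$ if each of the following is at most $\delta$:

- $|y_t|$ and $|v_t|$;
- $|n_t(x)-m_\pi(x)|$ for $x\in K$;
- $|Q_t(x)-q(x)|$ for $x\notin K$.

For $x=(s,a)\notin K$, put $p_t(x)=\exp\big((q(x)-V(s))/\beta_t\big)$. This is at least $ct^{-\nu}$ and is eventually smaller than every power of $\beta_t$.

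**Lemma 8.** *There is $\delta>0$ with the following property. On any path that satisfies (5) and is $\delta$-close at all large times, $\pi_t=\pi+\beta_tHy^\circ+O(\beta_t^2)$. Moreover, there is an integer $k$, depending on the path, such that for all large $t$,*
$$\begin{gathered}
|y_t|+|v_t|\le k\beta_t,\qquad|n_t(x)-m_\pi(x)|\le k\beta_t\quad(x\in K),\\
|Q_t(x)-q(x)|\le k\beta_t,\qquad \frac1k\le\frac{n_t(x)}{p_t(x)}\le k,\qquad|d_t(x)|\le k\beta_t^2\quad(x\notin K).
\end{gathered}\tag{10}$$

*Proof.* *Pairs in $K$.* Let $\delta$ be small, and consider large times at which the agent is $\delta$-close and $\beta_t\le\delta$. Actions outside $K$ then have probability at most $e^{-c/\beta_t}$ and do not maximise $Q_t$. By Taylor expansion and the normalisation of $\ell$,
$$\begin{gathered}
\pi_t=\pi+Hy_t+O(|y_t|^2+\beta_t^2),\qquad U_t=V+v_t+O(\beta_t|y_t|+\beta_t^2),\\
d_t=JHy_t+Fv_t-\beta_t\ell+O\big((|y_t|+|v_t|+\beta_t)^2\big)\quad\text{on }K.
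\end{gathered}\tag{11}$$
Also $m_tn_t^{-\theta}=D+O(\delta)$ on $K$.

On $K$, put $z_t=\hat Q_t-q-\beta_t(\ell+v^\circ)-\beta_t^2y^\circ$. Let $\bar y_t=\Pi z_t/\beta_t$ and $u_t=\Theta z_t$. By (2) and (5),
$$y_t=\beta_ty^\circ+\bar y_t+O(\beta_t^2),\qquad v_t=\beta_tv^\circ+u_t+O(\beta_t|\bar y_t|+\beta_t^2).$$
By (4), $z_{t+1}-z_t=\alpha_t(h_t+O(\beta_t^2))$. Using (2), (3) and (11), we obtain
$$\begin{aligned}
\bar y_{t+1}&=\bar y_t+\eta_t(M\bar y_t+\Pi DFu_t+e_t),\\
u_{t+1}&=u_t+\alpha_t(Gu_t+e_t'),
\end{aligned}\qquad|e_t|+|e_t'|\le C\delta(|\bar y_t|+|u_t|)+C\beta_t^2.\tag{12}$$

Divide both sequences by $\beta_t^2+\epsilon$, where $\epsilon>0$. The resulting sequences are bounded. Consecutive divisors have ratio $1+O(\alpha_t\beta_t)$, uniformly in $\epsilon$. So the new sequences satisfy (12) with the last term $C\beta_t^2$ replaced by $C$. Let $Y_1,Y_2$ be the suprema of their norms from a large time $t_1$ onwards. Lemma 7 gives
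$$Y_2\le C_1+C\delta(Y_1+Y_2),\qquad Y_1\le C_1+CY_2+C\delta(Y_1+Y_2).$$
Here $C_1$ depends on the values at $t_1$ but not on $\epsilon$, and $C$ depends on neither, nor on $\delta$. For small $\delta$ these inequalities bound $Y_1$ and $Y_2$ independently of $\epsilon$. Letting $\epsilon\to0$ gives $\bar y_t,u_t=O(\beta_t^2)$.

This proves the expansion of $\pi_t$ and the bounds on $y_t,v_t$. Splitting the sum at $t^-$ shows that $t^{-1}\sum_{j<t}\beta_j=O(\beta_t)$. So (5) gives the bound on $n_t$ on $K$.

*Pairs outside $K$.* Fix $x\notin K$. The expansions just obtained give $d_t(x)=q(x)+c_x\beta_t-\hat Q_t(x)+O(\beta_t^2)$ for some real $c_x$. So $\zeta_t=\hat Q_t(x)-q(x)$ satisfies
$$\zeta_{t+1}=(1-b_t)\zeta_t+b_t\big(c_x\beta_t+O(\beta_t^2)\big).$$
Iterating from $t^-$ to $t$ and using (9) gives $\zeta_t=O(\beta_t)$. Hence $m_t(x)\asymp p_t(x)$.

By (1), $p_t\le p_j\le Cp_t(t/j)^\nu$ for large $j\le t$. So (5) gives $n_t(x)\asymp p_t(x)$. Consequently $b_t\asymp\alpha_tp_t^{1-\theta}\ge c/t$. Since $\beta_t-\beta_{t+1}=O(\beta_t^2/t)$, we now have
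$$\zeta_{t+1}-c_x\beta_{t+1}=(1-b_t)(\zeta_t-c_x\beta_t)+b_tO(\beta_t^2).$$
Iterating from $t^-$ once more gives $\zeta_t-c_x\beta_t=O(\beta_t^2)$, and so $d_t(x)=O(\beta_t^2)$. ∎

Almost surely on the event $\pi_t\to\pi$, we have $y_t\to0$, $Q_t\to q$ by part (a), and $n_t\to m_\pi$ by (5). Lemma 8 therefore applies, which proves part (d). ∎

# D Proof of Theorem 2(b)

By Lemma 8, it suffices to show, for each $k$, that almost surely (10) does not hold at all large times. Fix $k$. We will find $\rho<1$ such that, for all large $t_1$ and every initial condition at time $t_1$,
$$\mathbb P\big(\text{(10) holds for all }t\ge t_1\big)\le\rho.\tag{13}$$
This is enough. For any $t_2$, the event that (10) holds from $t_2$ onwards then has conditional probability at most $\rho$ given $\mathcal F_{t_1}$, for all large $t_1$. By Lévy's zero–one law it is a null event.

Run two independent copies of the agent from the same initial condition at $t_1$, with their joint filtration. Let $\tau$ be the first time at which either violates (10). Then $\mathbb P(\tau=\infty)$ is the square of the probability in (13). All estimates below are for $t_1\le t<\tau$. They may depend on $k$, but are uniform in $t_1$ and in the initial condition. We often omit the subscript $t$. Note that (10) implies (7) at large times, so (8) applies.

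**Step 1: the drift of the difference.** Write $\partial$ for the difference between the two copies. Define $w=(w^1,w^2,g)$ by
$$w^1=\beta^{-1/2}\,\Pi(\partial Q|_K)=\beta^{1/2}\partial y,\qquad w^2=\Theta(\partial Q|_K)=\partial v+\beta\,\Theta\,\partial y,$$
where $g$ has the coordinates
$$p(x)\beta^{-2}\partial Q(x)\ \text{ and }\ \beta^{-1/2}\partial n(x)\quad(x\notin K),\qquad\beta^{3/4}\partial n(x)\quad(x\in K).$$
In particular, $|\partial y|\le C\beta^{-1/2}|w|$ and $\partial v=w^2+O(\beta^{1/2}|w|)$.

The policy is the softmax of the logits $\ell+y$ on $K$ and $(Q(s,a)-V(s)-v(s))/\beta$ off $K$. Along the segment joining the two $Q$-tables, its probabilities are $\pi+O(\beta)$ on $K$ and of order $p(x)$ off $K$. Differentiating along this segment gives
$$\partial\pi_t=H\partial y+O(\beta^{1/2}|w|),\qquad |\partial\pi_t(x)|+|\partial m(x)|=O(\beta|w|)\quad(x\notin K).$$

Also $\partial U=\partial v+O(\beta^{1/2}|w|)$. For Q-learning this holds because $U=V+v+\beta\max_a(\ell+y)$. For Expected SARSA, write $U-V=\sum_a\pi_t(Q-V)$ and apply the product rule, using $Q-V=O(\beta)$ on $K$.

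It follows that
$$\partial d=JH\partial y+F\partial v+O(\beta^{1/2}|w|)\ \text{ on }K,\qquad\partial d(x)=-\partial Q(x)+O(\beta^{-1/2}|w|)\ \text{ off }K.$$
On $K$ we have $mn^{-\theta}=D+O(\beta)$, $d=O(\beta)$ and $\partial(mn^{-\theta})=O(\beta^{-3/4}|w|)$. Off $K$ we have $mn^{-\theta}=O(1)$, $d=O(\beta^2)$ and $\partial(mn^{-\theta})=O(\beta^{1/2}|w|/p)$. The product rule gives
$$\begin{aligned}
\partial h&=D(JH\partial y+F\partial v)+O(\beta^{1/4}|w|)&&\text{on }K,\\
p\beta^{-2}\partial h&=-mn^{-\theta}\,p\beta^{-2}\partial Q+O(\beta^{1/2}|w|)&&\text{off }K.
\end{aligned}$$
The weighted differences $\beta^{-1/2}\partial m$ off $K$ and $\beta^{3/4}\partial m$ on $K$ are both $O(\beta^{1/4}|w|)$.

From now on, define $w$ by the same linear maps applied to $\partial\tilde Q$ and $\partial\tilde n$. This changes $w$ by $O(\beta^{-2}\alpha t^{2\nu})=o(\sqrt\alpha)$. The weighted error terms in (8) are $\alpha\,o(\sqrt\alpha)$, since $5\nu<\omega/2$. In one step, the powers of $\beta$ change by factors $1+O(\alpha\beta)$, and $p(x)$ changes by a factor in $[1-\nu/t,1]$. Put $\Phi_t=|w_t|^2+\alpha_t$. Then (2) and (8) give
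$$\begin{aligned}
\mathbb E_tw^1_{t+1}-w^1_t&=\eta_t\big(Mw^1_t+o(\sqrt{\Phi_t})\big),\\
\mathbb E_tw^2_{t+1}-w^2_t&=\alpha_t\big(Gw^2_t+o(\sqrt{\Phi_t})\big),\\
\mathbb E_tg_{t+1}-g_t&=\alpha_t\big(-\Gamma_tg_t+o(\sqrt{\Phi_t})\big),
\end{aligned}\tag{14}$$
where $\Gamma_t$ is diagonal, nonnegative and uniformly bounded.

**Step 2: the noise.** For $x\in K$ we have $d_t(x)=O(\beta_t)$, so uniformly
$$\xi^Q_{t+1}(x)=\mathbf 1[x_t=x]\,m_\pi(x)^{-\theta}\big(r_t+\gamma V(s_{t+1})-q(x)\big)+o(1).\tag{15}$$
Also $\xi^n_{t+1}(x)$ is bounded. For $x\notin K$, both $p_t(x)\xi^Q_{t+1}(x)$ and $\xi^n_{t+1}(x)$ are
$$O\big(\mathbf 1[x_t=x]+p_t(x)+\alpha_tt^{5\nu}\big).$$
Their conditional fourth moments are therefore smaller than every power of $\beta_t$. Hence the martingale increments of $w^1$, $w^2$ and $g$ are, respectively,
$$(1+o(1))\sqrt{\eta_t\alpha_t}\;\Pi\,\partial\xi^Q,\qquad\alpha_t\,\Theta\,\partial\xi^Q,\qquad\alpha_t\zeta,\tag{16}$$
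where $\partial\xi^Q$ is restricted to $K$ and bounded, and $\zeta$ has bounded conditional fourth moment.

**Step 3: a quadratic form that grows.** There are two cases. We use adapted norms throughout, and choose $\epsilon\in(0,1)$ below.

If $M$ is not stable, put $\sigma_t=\eta_t$. Let $w^+$ and $w^-$ be the unstable and stable components of $w^1$, and set
$$L^0_t=|w^+|^2-\epsilon\big(|w^-|^2+|w^2|^2+|g|^2\big).$$
If $M$ is stable, then $G$ is not. Put $\sigma_t=\alpha_t$. Let $w^+$ and $w^-$ be the unstable and stable components of $w^2$, and set
$$L^0_t=|w^+|^2-\epsilon\big(|w^-|^2+\beta_t|w^1|^2+|g|^2\big).$$

The maps $\Pi$ and $\Theta$ are onto $W$ and $\mathbb R^S$. So in either case there is a pair $(s^*,a^*)\in K$ whose coordinate vector has an image with nonzero unstable component. Let $s_t$ denote the state of the first copy. By (15), noisiness and the independence of the copies, the martingale increment of $w^+$ has conditional second moment at least $c_0\sigma_t\alpha_t\mathbf 1[s_t=s^*]$, for some $c_0>0$. Thus (14) gives
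$$\mathbb E_t|w^+_{t+1}|^2-|w^+_t|^2\ge\sigma_t\big(2\lambda|w_t^+|^2+c_0\alpha_t\mathbf 1[s_t=s^*]-o(\Phi_t)\big).$$

By (14) and (16), the expected increment of the bracket in $L^0_t$ is at most $\sigma_t(C\alpha_t+o(\Phi_t))$ in the first case, because $\alpha_t=o(\eta_t)$. In the second case it is at most $\sigma_t(-2\lambda|w^1|^2+C\alpha_t+o(\Phi_t))$, because $\beta_t\eta_t=\alpha_t$ and $\beta_{t+1}\le\beta_t$. In both cases,
$$\mathbb E_tL^0_{t+1}\ge(1+\lambda\sigma_t)L^0_t+\sigma_t\Big(\epsilon\lambda|w_t|^2+\alpha_t\big(c_0\mathbf 1[s_t=s^*]-C\epsilon\big)-o(\Phi_t)\Big).$$

Choose $\psi\ge0$ with $P_\pi\psi-\psi=c_0(\mu_\pi(s^*)-\mathbf 1_{s^*})$, and put
$$L_t=L^0_t+\sigma_t\alpha_t\psi(s_t).$$
Since $P_{\pi_t}=P_\pi+O(\beta_t)$, the added term has expected increment
$$\sigma_t\alpha_t\big(c_0\mu_\pi(s^*)-c_0\mathbf 1[s_t=s^*]+o(1)\big).$$
Take $\epsilon$ so small that $C\epsilon\le c_0\mu_\pi(s^*)/2$, and then take $t_1$ large. We obtain
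$$\mathbb E_tL_{t+1}\ge(1+\lambda\sigma_t)L_t+c\sigma_t\Phi_t,\qquad\operatorname{Var}(L_{t+1}\mid\mathcal F_t)\le C\sigma_t\alpha_t\Phi_t.\tag{17}$$
The variance bound follows from (16) and the inequality
$$\operatorname{Var}\big(|z+\zeta|^2\big)\le8|z|^2\,\mathbb E|\zeta|^2+2\,\mathbb E|\zeta|^4$$
for a fixed vector $z$ and a centred random vector $\zeta$.

Since the copies agree at time $t_1$, we have $w_{t_1}=0$ and $L_{t_1}\ge0$. By (10), $L$ is bounded on $\{\tau=\infty\}$.

**Step 4: escape.** Let $\Psi_t=\prod_{j=t_1}^{t-1}(1+\lambda\sigma_j)$. Since $\sigma_j\ge1/j$, we have $\Psi_t\to\infty$ and $\Psi_{2t_1}\ge1+\lambda/2$. Write the Doob decomposition
$$L_{t\wedge\tau}/\Psi_{t\wedge\tau}=L_{t_1}+Y_t+X_t,$$
where $Y$ is predictable, $X$ is a martingale, and both start at zero. Let $\langle X\rangle_t$ be the sum of the conditional variances of the increments of $X$. By (17), $Y$ is nondecreasing and
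$$\langle X\rangle_t\le C_2\alpha_{t_1}Y_t.$$
On $\{\tau=\infty\}$, for $t\ge2t_1$,
$$Y_t\ge c\sum_{j=t_1}^{2t_1-1}\frac{\sigma_j\alpha_j}{\Psi_{j+1}}\ge\frac{c\,\alpha_{t_1}}{2\lambda}\Big(1-\frac1{\Psi_{2t_1}}\Big)\ge c_2\alpha_{t_1}.$$
The constants $c_2,C_2>0$ do not depend on $t_1$. On the same event $L_t/\Psi_t\to0$, so for large $t$,
$$-X_t\ge Y_t-o(1)\ge\frac{c_2\alpha_{t_1}}4+\frac{\langle X\rangle_t}{2C_2\alpha_{t_1}}.$$

The inequality of Dubins and Savage (1965) states that a square-integrable martingale $X$ starting at zero satisfies
$$\mathbb P\big(X_t\ge a+b\langle X\rangle_t\text{ for some }t\big)\le\frac1{1+ab}\qquad(a,b>0).$$
Applying it to $-X$ gives $\mathbb P(\tau=\infty)\le(1+c_2/(8C_2))^{-1}$. Taking square roots proves (13). ∎

# E Proof of Theorem 2(c)

**Starting close.** Let $\delta$ be as in Lemma 8, reduced if necessary. Start $\delta'$-close at a large time $t_0$, with $\min_xn_{t_0}(x)\ge t_0^{-\nu}$. By Lemma 6, with probability arbitrarily close to 1, (5) holds for all $t\ge t_0$. Fix such a path, and suppose that $t_2$ is the first time at which it is not $\delta$-close.

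Equations (12) hold for $t<t_2$. Apply the stable case of Lemma 7 to each, and absorb the terms containing $\delta$ as in Lemma 8. This gives
$$|y_t|+|v_t|\le C(\delta'+\beta_{t_0})\qquad(t\le t_2).$$
By (11), the same bound holds for $|\pi_t-\pi|$ and $|U_t-V|$ when $t<t_2$. By (5), it then holds for $|n_{t_2}-m_\pi|$ on $K$. For $x\notin K$, the value $\hat Q_{t_2}(x)$ is a convex combination of $\hat Q_{t_0}(x)$ and the numbers $\hat Q_t(x)+d_t(x)$ with $t<t_2$. All of these are within $C(\delta'+\beta_{t_0})$ of $q(x)$.

For small $\delta'$ and large $t_0$, this contradicts the definition of $t_2$. So the path stays $\delta$-close, and Lemma 8 gives $\pi_t\to\pi$.

**Getting close.** Now assume noisiness and common null sets, and fix any initial condition. By the Markov property, it suffices to reach the starting conditions above with positive probability at a large deterministic time.

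We define an auxiliary process that uses the same update rule on different data. Let $\rho_t$ be the mixture of $\pi$ and the uniform policy, with weight $1/\log(t+2)$ on the latter. Draw $a_t$ from $\rho_t$. Let $Y=r_t+\gamma U_t(s_{t+1})$, and let $\bar Y$ be its mean under the outcome law at $(x_t,\rho_t)$. Draw the outcome with density
$$1+\chi_t(Y-\bar Y)$$
relative to that law. This shifts the mean of $Y$ by $\chi_t$ times its variance. If $x_t\in K$ and some $|\chi_t|\le1/(4B)$ makes the mean equal to $q(x_t)+\beta_t\ell(x_t)$, use the value of least modulus that does so. Otherwise put $\chi_t=0$.

The true policies $\pi_t$ are fully mixed. So on every finite horizon, the law of the auxiliary process is absolutely continuous with respect to the true law. It remains to show that the auxiliary process almost surely meets the starting conditions at all large times.

The density is at least $1/2$. Hence every transition allowed by $P_\pi$ eventually has conditional probability bounded below, and every state has positive lower frequency. By the conditional Borel–Cantelli lemma, eventually $N_t(x)\ge ct/\log t$ for all $x$. The learning rates used at each pair therefore have infinite sum.

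The rate used at count $j$ is at most $j^{-\omega}$, and $\sum_jj^{2\nu-2\omega}<\infty$. So the martingale part of the updates at $x$ converges, even when each term is weighted by $N_t(x)^\nu$. Its tails are thus $O(N_t(x)^{-\nu})$. The conditional mean of $Y$ is always within $\gamma\|Q_t-q\|_\infty+o(1)$ of $q(x_t)$. After adding the martingale tails to $Q_t$, the contraction argument of Appendix B gives $Q_t\to q$.

By noisiness, the prescribed mean is now attainable on $K$ at all large times, and $\chi_t\to0$. The conditional transition probabilities converge to $P_\pi$. By the martingale law of large numbers, every limit point of the state frequencies is stationary for $P_\pi$. Hence $n_t\to m_\pi$.

Finally, fix $x\in K$ and put $e_t=Q_t(x)-q(x)-\beta_t\ell(x)$. Between times $t$ and $2t$, the learning rates used at $x$ sum to at least a positive constant. The martingale tails and the total change of $\beta$ over this interval are $O(\beta_t^2)$. Thus
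$$|e_{2t}|\le(1-c)|e_t|+O(\beta_t^2),\qquad\max_{t\le j\le2t}|e_j|\le|e_t|+O(\beta_t^2).$$
Since $\beta_{2t}/\beta_t\to1$, it follows that $e_t=O(\beta_t^2)$. So $y_t\to0$ and $v_t\to0$. We also have $Q_t\to q$, $n_t\to m_\pi$, and eventually $\min_xn_t(x)\ge t^{-\nu}$, as required. ∎

# F Proof of Theorem 3

Write $f_x(\pi)=c_0(x)+\langle c_1(x),\pi\rangle$, and fix a support $K$. Consider tuples $(\pi,V,q,c_1)$ in which $\pi$ has support $K$, $V\in\mathbb R^S$, and $q(s,a)=V(s)$ on $K$. The coordinates of $q$ outside $K$ are free. The Bellman equations for $\pi$ determine
$$c_0(x)=q(x)-r(x,\pi)-\langle c_1(x),\pi\rangle-\gamma\sum_{s'}T(s'\mid x,\pi)V(s').\tag{18}$$
The triple $(\pi,V,q)$ has
$$(|K|-|S|)+|S|+(|S||A|-|K|)=|S||A|$$
free coordinates. So $(\pi,V,q,c_1)\mapsto(c_0,c_1)$ is a continuously differentiable map between spaces of equal dimension, and it takes null sets to null sets. Every strongly ratifiable policy with support $K$ arises from such a tuple. It therefore suffices to show that a null set of tuples has a tie outside $K$ or a non-hyperbolic matrix.

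Ties $q(s,a)=V(s)$ outside $K$ form a null set. Now fix $(\pi,V,q)$. Then $D$, $F$ and $H$ are fixed, and $J$ is a surjective affine function of $c_1$. If a real matrix with eigenvalues $\lambda_i$ is not hyperbolic, then $\prod_{i,j}(\lambda_i+\lambda_j)=0$. This product is a polynomial in the entries of the matrix. For $M$ and $G$ it is therefore a rational function of $J$.

Neither rational function is identically zero. Taking $J=-D^{-1}|_W$ gives $M=-H$, which is negative definite on $W$. It also gives $G=\Lambda DF$, which has nonnegative off-diagonal entries and negative row sums, and so is stable by Gershgorin's theorem. Fubini's theorem and a finite union over $K$ now prove the first assertion.

For the second assertion, consider the equations (18) on $K$, with the NDP fixed. Up to sign, their derivative in $(\pi,V)$ is $(w,v)\mapsto Jw+Fv$. This is invertible at a regular policy, as shown after (3). Regular policies thus correspond to isolated solutions, and there are at most countably many. The assertion follows from Theorem 2(a)–(c) and a countable union of null events. ∎
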